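# Fractional Descent: An Arcsine Law for Swap Regret, with Optimal Bandit Rates on the Euclidean Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the regret of online linear optimisation against all $\rho$-Lipschitz modifications of the learner's own actions. For each $\rho<1$, the dimension-free minimax rate is $\Theta(T^{1/2+\beta})$, where $\beta=\arcsin(\rho)/\pi$. It is attained on every bounded convex set by gradient descent with a fractional time derivative, and affine modifications already force it. We then treat exact scalar feedback on the $d$-dimensional ball. For all $\rho\in[0,1]$ and $T\ge d$, the minimax regret against affine $\rho$-Lipschitz maps is $\widetilde\Theta(\sqrt{dT}\min\{d,T/d\}^\beta)$. The upper bound holds with high probability against adaptive adversaries. The case $\rho=0$ is the known $\sqrt{dT}$ rate for external regret. The case $\rho=1$ settles linear swap regret on the ball up to logarithms: it is $\min\{T,\sqrt{dT}\}$ with full information and $\min\{T,d\sqrt T\}$ with scalar feedback.

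## 1 Introduction

A learner repeatedly picks $a_t$ in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$ and pays $\langle a_t,\theta_t\rangle$, for a vector $\theta_t\in\mathbb B$ chosen by an adversary. With full information it then sees $\theta_t$. With scalar feedback it sees only its payment.

Mayo (2026) proved that scalar feedback allows regret $\widetilde O(\sqrt{dT})$ with high probability against adaptive adversaries, answering a question of Bubeck et al. (2012). Such guarantees matter in games, where opponents react to the learner. However, they exclude only one kind of profitable deviation: replacing every action by the same point. A general deviation is a map $\phi$ of the action set into itself, with regret

$$\mathrm{Reg}_T(\phi)=\sum_{t=1}^T\langle a_t-\phi(a_t),\theta_t\rangle .$$

We ask what it costs to let the comparator respond to the learner. Let $\mathcal L_\rho$ be the class of $\rho$-Lipschitz deviations and $\mathcal A_\rho$ its affine members. Then $\mathcal L_0$ gives external regret. On the ball, $\mathcal A_1$ contains every affine deviation and gives linear swap regret. Throughout, put

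$$\beta=\frac{\arcsin\rho}{\pi}\in[0,\tfrac12].$$

**Theorem 1 (Arcsine law).** *Let $0\le\rho<1$, and assume full information with $\|\theta_t\|\le1$.*

*(a) On any closed convex set of diameter $\Delta$ in a Hilbert space, Algorithm 1 guarantees, on every loss sequence,*
$$\sup_{\phi\in\mathcal L_\rho}\mathrm{Reg}_T(\phi)\le6\Delta\,T^{1/2+\beta}.$$

*(b) On $\mathbb B$ with $d\ge T$, an oblivious adversary forces every learner to have*
$$\mathbb E\sup_{\phi\in\mathcal A_\rho}\mathrm{Reg}_T(\phi)\ge\tfrac23(1-\rho)^2\,T^{1/2+\beta}.$$

Thus $\rho=1/2$ costs $T^{2/3}$, $\rho=1/\sqrt2$ costs $T^{3/4}$, and every exponent in $[1/2,1)$ occurs. The same exponent governs the dependence on dimension, under both kinds of feedback.

**Theorem 2 (Minimax regret on the ball).** *Let $\rho\in[0,1]$.*

*(a) With full information, the minimax regret against $\mathcal A_\rho$ is $\widetilde\Theta(\sqrt T\min\{d,T\}^\beta)$.*

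*(b) With scalar feedback and $T\ge d$, it is*
$$\widetilde\Theta\bigl(\sqrt{dT}\,\min\{d,T/d\}^\beta\bigr).$$

*(c) With scalar feedback and $T\ge d$, the minimax regret against $\mathcal L_\rho$ is $\widetilde O(\sqrt{dT}\,(T/d)^\beta)$. This is tight for $T\le d^2$.*

*The upper bounds hold with probability at least $1-\delta$ against adaptive adversaries, for all maps in the class at once. The hidden factors do not depend on $\rho$.*

**Approach.** Gradient descent makes the loss proportional to the time derivative of the action. We use a derivative of order $\gamma\le1$, which shifts the phase of each Fourier mode by at most $\pi\gamma/2$. The learner then earns at least a fraction $\cos(\pi\gamma/2)$ of a certain energy of its own trajectory. That energy is a weighted sum of squared distances, so a $\rho$-Lipschitz deviation earns at most a fraction $\rho$ of it, apart from a boundary term. Equating the two fractions gives the arcsine.

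Under scalar feedback, a small surplus of energy absorbs the estimation noise for all deviations together. The curvature of the ball pays for reducing exploration.

**Lower bounds.** The adversary gradually reveals a random affine contraction. It adds a drift that gives every action the same expected regret. For a suitable Cauchy matrix, this common value is an explicit product.

**Outline.** The model is in Section 2 and the algorithms are in Section 3. Sections 4 and 5 prove the upper and lower bounds. Appendix A constructs an auxiliary learner, and Appendix B handles $\rho=1$.

### 1.1 Related work

*Table 1. Rates on the ball, without logarithmic factors.*

| Reference | Deviations | Feedback | Rate |
|---|---|---|---|
| Zinkevich (2003) | constant | full | $\sqrt T$ |
| Cai et al. (2025) | proximal maps | full | $\sqrt T$ |
| Gordon et al. (2008) | affine | full | $\sqrt{dT}$ |
| Mayo (2026) | constant | scalar | $\sqrt{dT}$ |
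| **Theorem 1** | $\mathcal L_\rho$ | full | $T^{1/2+\beta}$ |
| **Theorem 2(a)**, $T\ge d$ | $\mathcal A_\rho$ | full | $d^\beta\sqrt T$ |
| **Theorem 2(b)**, $T\ge d^2$ | $\mathcal A_\rho$ | scalar | $d^{1/2+\beta}\sqrt T$ |

Regret against a class of maps goes back to Greenwald and Jafari (2003). The standard method learns a map online and plays its fixed point (Blum and Mansour, 2007; Gordon et al., 2008). Its black-box guarantee cannot give Theorem 1: for $d\ge T$, learning $\mathcal A_\rho$ on orthonormal inputs already costs $\rho T$.

Daskalakis et al. (2025) and Anagnostides et al. (2026) minimise linear swap regret on general bodies. The latter prove a full-information lower bound of $\Omega(d\sqrt T)$ on a specially constructed body. For unrestricted deviations, the reductions of Dagan et al. (2024) and Peng and Rubinstein (2024) save only a logarithmic factor over $T$. Kontogiannis et al. (2026) study that regime under bandit feedback. We know of no earlier dimension-free bound $T^{1-c}$ for all strict contractions, or of a matching lower bound for linear swap regret on the ball.

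From Mayo (2026) we take the plan of controlling all comparators through a vector martingale and paying with a curvature credit. The analytic ingredients are classical:

- discrete fractional derivatives (Lubich, 1986) and their coercivity (see Ervin and Roop, 2006);
- the contraction property of Dirichlet forms (Beurling and Deny, 1959);
- Toeplitz matrices whose symbol has a jump (Böttcher and Silbermann, 2006).

The lower bound was suggested by the prediction problem of Helson and Szegő (1960). Related matrix martingales appear in Katz (1997) and Nazarov et al. (2002).

## 2 Problem setting

The adversary may use past actions and its own randomness to choose $\theta_t$, but not the learner's current draw. The horizon is known. The minimax regret against a class $\Phi$ is the infimum over learners of the worst-case value of $\mathbb E\sup_{\phi\in\Phi}\mathrm{Reg}_T(\phi)$. Regret on $\mathbb B$ is at most $2T$, so a bound at confidence $1-1/T$ also holds in expectation, up to an additive constant.

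**Notation.** For a map $\phi$, write $F(x)=x-\phi(x)$. Euclidean projection onto $K$ is $\Pi_K$. In the upper bounds, $\mathbb E_t$ conditions on the past and on $\theta_t$. Put

$$\kappa=\frac2{1-\rho},\qquad L=\log(eT/\delta),\qquad \rho_T=1-\log^{-2}(eT).$$

The letter $C$ denotes absolute constants, and tildes hide powers of $L$. Since $\arccos(1-x)\le\frac\pi2\sqrt x$ on $[0,1]$,

$$N^{1/2}\le\sqrt e\,N^\beta\qquad\text{whenever }\rho\ge\rho_T\text{ and }1\le N\le T.\tag{1}$$

## 3 Fractional descent

### 3.1 Averaging the past

Fix $\alpha\in[0,1)$ and put $\gamma=1-\alpha$. Define weights by

$$1-(1-z)^\gamma=\sum_{j\ge1}q_jz^j.$$

Then $q_1=\gamma$ and $q_{j+1}=q_j(j-\gamma)/(j+1)$. The weights are nonnegative and sum to one.

> **Algorithm 1 (Fractional descent).** The parameters are a closed convex set $K$, an anchor $c\in K$, the number $\alpha$, and a step $\eta>0$. Set $x_k=c$ for $k\le0$. On receiving $G_k$, compute
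> $$x_k=\Pi_K\Bigl(\sum_{j\ge1}q_jx_{k-j}-\eta G_k\Bigr).$$

For Theorem 1, play $a_t=x_{t-1}$ and use $G_t=\theta_t$, $\alpha=2\beta$ and $\eta=\Delta T^{\beta-1/2}$. At $\rho=0$ this is projected gradient descent.

### 3.2 Learning from noisy inputs

The bandit algorithm calls an unconstrained learner, which outputs $w_t\in\mathbb R^d$ and then sees an input $h_t$. It does not see the error $\xi_t$ in that input. Call an adapted sequence $(h_t,\xi_t)$ *$v$-admissible* if

$$\mathbb E_t\xi_t=0,\qquad \mathbb E_t\|h_t\|^2,\ \mathbb E_t\|\xi_t\|^2\le v,\qquad \|h_t\|^2,\ \|\xi_t\|^2\le vT.$$

**Proposition 3 (Unconstrained learner).** *Let $\rho<1$ and $d\le T$. Consider either of two cases.*

*(a) $\Phi$ consists of all $\rho$-Lipschitz maps of $\mathbb R^d$, $N=\lceil T/d\rceil$, and the inputs also satisfy $\|\mathbb E_th_t\|^2\le v/d$.*

*(b) $\Phi$ consists of the affine $\rho$-Lipschitz maps of $\mathbb R^d$, and $N=d$.*

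*Put $Q=C\kappa^5L^6$. For any $c\in\mathbb R^d$ and $\eta,v>0$, there is a learner with the following guarantee on $v$-admissible sequences. With probability at least $1-\delta$, for all $t'\le T$ and $\phi\in\Phi$,*
$$\sum_{t\le t'}\langle F(w_t),h_t-\xi_t\rangle\le Q\Bigl(\frac{N^{2\beta}\|F(c)\|^2}{\eta}+\eta vT\Bigr).$$

Appendix A builds this learner by applying Algorithm 1 to blocks of rounds.

### 3.3 Choosing when to explore less

Exploration is costly when the learner wants to stay on the boundary. We count these rounds and halve the exploration rate when there have been enough of them.

Use Proposition 3 at confidence level $\delta/(2T)$. Put $R=N^\beta\sqrt{dT}$ and $\Lambda=\lceil8\kappa QR\rceil$. Let $\mathcal S$ be the set of $2d$ signed basis vectors.

> **Algorithm 2 (Scalar feedback).** Set $c_1=0$. In phase $j=1,2,\ldots$, put $p=p_j=2^{-j}$. Start a fresh unconstrained learner with anchor $c_j$, $v=4\kappa^2d/p$ and $\eta=pN^\beta/\sqrt{dT}$. On each round:
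>
> 1. Receive $w_t$. Set $e_t=\Pi_{\mathbb B}(w_t)$ and $O_t=\mathbf 1\{\|w_t\|>1\}$.
> 2. Independently draw $Z_t\sim\mathrm{Bernoulli}(p)$ and $U_t$ uniform on $\mathcal S$. Play $a_t=(1-Z_t)e_t+Z_tU_t$.
> 3. Form $\widehat\theta_t=\frac{(1-p)d}{p}Z_t\langle a_t,\theta_t\rangle U_t$ and return $h_t=\widehat\theta_t+\kappa O_te_t$.
>
> End the phase after $\Lambda/p$ rounds with $O_t=1$. Let $c_{j+1}$ be the average of $e_t$ over those rounds.

The penalty in line 3 adapts the constraint reduction of Cutkosky and Orabona (2018). Restarting at an average follows Hazan and Kale (2014).

### 3.4 Computation

A step of Algorithm 1 needs one weighted average of past iterates and one projection. Case (b) of Proposition 3 adds a linear solve and a singular value decomposition per round. Both algorithms therefore run in polynomial time on the ball. They do not retain the $O(d)$ cost of Mayo's algorithm.

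## 4 Regret analysis

### 4.1 An energy inequality

For a finitely supported vector sequence $X=(X_k)_{k\in\mathbb Z}$, put $\widehat X(\omega)=\sum_kX_ke^{ik\omega}$ and $\langle X,Y\rangle=\sum_k\langle X_k,Y_k\rangle$. Define

$$(\mathsf DX)_k=X_k-\sum_{j\ge1}q_jX_{k-j},\qquad
\mathcal E(X)=\frac1{2\pi}\int_0^{2\pi}|1-e^{i\omega}|^{\gamma}\|\widehat X(\omega)\|^2\,d\omega .$$

Let $\mathcal E^*$ be the same integral with exponent $-\gamma$.

**Lemma 4 (Energy).**

*(a) $\langle X,\mathsf DX\rangle\ge\sin(\pi\alpha/2)\,\mathcal E(X)$.*

*(b) $|\langle Y,\mathsf DX\rangle|^2\le\mathcal E(Y)\mathcal E(X)$ and $|\langle Y,X\rangle|^2\le\mathcal E(Y)\mathcal E^*(X)$.*

*(c) If $\psi$ is $r$-Lipschitz and $\psi(0)=0$, then $\mathcal E(\psi\circ X)\le r^2\mathcal E(X)$.*

*Proof.* The Fourier multiplier of $\mathsf D$ is $(1-e^{i\omega})^\gamma$. Its argument lies in $[-\pi\gamma/2,\pi\gamma/2]$, and $\cos(\pi\gamma/2)=\sin(\pi\alpha/2)$. Parseval's identity gives (a), and Cauchy–Schwarz gives (b).

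For (c), let $q'_j\ge0$ be the weights for exponent $\gamma/2$, and let $S_j$ be a simple random walk. Then

$$|1-e^{i\omega}|^\gamma=2^{\gamma/2}\sum_jq'_j(1-\cos^j\omega)
=2^{\gamma/2-1}\sum_jq'_j\,\mathbb E|1-e^{iS_j\omega}|^2 .$$

Hence $\mathcal E(X)$ is a nonnegative combination of the sums $\sum_k\|X_{k+h}-X_k\|^2$. Applying $\psi$ multiplies each sum by at most $r^2$. ∎

**Lemma 5 (Regret of fractional descent).** *Let $\phi:K\to K$ be $\rho$-Lipschitz, and suppose $\varepsilon:=\sin(\pi\alpha/2)-\rho\ge0$.*

*(a) If $K$ has diameter $\Delta$, then*
$$\sum_{k=1}^n\langle F(x_{k-1}),G_k\rangle\le\frac{2\Delta^2n^\alpha}\eta+4\eta\sum_{k=1}^n\|G_k\|^2.$$

*(b) If $\varepsilon>0$, then for every sequence $\Xi$ supported on $\{1,\ldots,n\}$,*
$$\sum_{k=1}^n\langle F(x_{k-1}),G_k-\Xi_k\rangle\le\frac{2n^\alpha\|F(c)\|^2}{\eta\varepsilon^2}+4\eta\sum_{k=1}^n\|G_k\|^2+\frac{3\eta}\varepsilon\mathcal E^*(\Xi).$$

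*Proof.* Put $X_k=x_k-c$ for $1\le k\le n$ and $X_k=0$ otherwise. For $1\le k\le n$ we have $(\mathsf DX)_k=x_k-\bar x_k$, where $\bar x_k=\sum_jq_jx_{k-j}\in K$.

*Step 1: bound the movement.* Projection is nonexpansive, so $\|(\mathsf DX)_k\|\le\eta\|G_k\|$. The differences $X_k-X_{k-1}$ are obtained by convolving $\mathsf DX$ with the coefficients of $(1-z)^\alpha$. These coefficients have $\ell_1$ norm at most two. Since $F$ is 2-Lipschitz, Young's convolution inequality and Cauchy–Schwarz give

$$\sum_{k=1}^n\langle F(x_{k-1})-F(x_k),G_k\rangle\le4\eta\sum_{k=1}^n\|G_k\|^2.\tag{2}$$

*Step 2: compare energies.* Because $\phi(x_k)\in K$, the projection inequality gives

$$\eta\langle F(x_k),G_k\rangle\le-\langle F(x_k),(\mathsf DX)_k\rangle.$$

Write $F(x_k)=F(c)+X_k-\psi(X_k)$ with $\psi(x)=\phi(c+x)-\phi(c)$. The sequence $X-\psi\circ X$ vanishes outside $\{1,\ldots,n\}$. By Lemma 4, its inner product with $\mathsf DX$ is at least $\varepsilon\mathcal E(X)$. Therefore

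$$\eta\sum_{k=1}^n\langle F(x_k),G_k\rangle\le-\Bigl\langle F(c),\sum_{k=1}^n(\mathsf DX)_k\Bigr\rangle-\varepsilon\mathcal E(X).\tag{3}$$

*Step 3: bound the anchor term.* Let $b_j\ge0$ be the coefficients of $(1-z)^{-\alpha}$. Then

$$\sum_{k=1}^n(\mathsf DX)_k=\sum_{j=0}^{n-1}b_jX_{n-j},\qquad
\sum_{j=0}^{n-1}b_j=\frac{\Gamma(n+\alpha)}{\Gamma(n)\Gamma(1+\alpha)}\le2n^\alpha.\tag{4}$$

The last bound uses log-convexity of $\Gamma$. With $\|F(c)\|,\|X_k\|\le\Delta$, equations (2)–(4) prove (a).

*Step 4: absorb the perturbation.* Let $\mathbf 1_n$ be the indicator of $\{1,\ldots,n\}$. Lemma 4(a) and (4), applied to $\mathbf 1_n$, give $\mathcal E(\mathbf 1_n)\le2n^\alpha/\varepsilon$. Put

$$A=\|F(c)\|\,\mathcal E(\mathbf 1_n)^{1/2},\qquad E=\mathcal E(X)^{1/2},\qquad Z=\mathcal E^*(\Xi)^{1/2}.$$

The right side of (3) is at most $AE-\varepsilon E^2$. On $\{1,\ldots,n\}$, the sequence $F(x_{k-1})$ equals $F(c)\mathbf 1_n$ plus a shift of $X-\psi\circ X$. Its inner product with $-\Xi$ is thus at most $(A+2E)Z$. Maximising over $E$,

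$$\frac{AE-\varepsilon E^2}\eta+(A+2E)Z\le\frac{(A+2\eta Z)^2}{4\eta\varepsilon}+AZ\le\frac{A^2}{\eta\varepsilon}+\frac{3\eta Z^2}\varepsilon.$$

Adding (2) proves (b). ∎

*Proof of Theorem 1(a).* With $\alpha=2\beta$ we have $\varepsilon=0$. Apply Lemma 5(a) with $n=T$ and $\eta=\Delta T^{\beta-1/2}$. ∎

### 4.2 Concentration under contractions

The next lemma is a variant of the vector bounds of Pinelis (1994) and Mayo (2026). It also allows an inward drift.

**Lemma 6.** *Let $V_t,\zeta_t$ be adapted processes in a real Hilbert space, with $V_0=0$. Suppose*
$$\|V_t\|\le\|V_{t-1}+\zeta_t\|,\quad\langle V_{t-1},\mathbb E_t\zeta_t\rangle\le0,\quad\mathbb E_t\|\zeta_t\|^2\le v,\quad\|\zeta_t\|^2\le vT.$$
*Then $\max_{t\le T}\|V_t\|\le(4+\log(1/\delta))\sqrt{vT}$ with probability at least $1-\delta$.*

*Proof.* Rescale so that $vT=1$, and put $f_t=(1+\|V_t\|^2)^{1/2}$. By concavity of the square root,

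$$f_t-f_{t-1}\le Y_t:=\langle V_{t-1},\zeta_t\rangle/f_{t-1}+\|\zeta_t\|^2/2.$$

Here $|Y_t|\le\frac32\|\zeta_t\|\le\frac32$ and $\mathbb E_tY_t\le1/(2T)$. On this range $e^y\le1+y+y^2$, so $\mathbb E_te^{Y_t}\le e^{3/T}$. Ville's inequality completes the proof. ∎

### 4.3 Proof of the upper bounds in Theorem 2

First take scalar feedback and $\rho\le\rho_T$, so that $\kappa\le2\log^2(eT)$. We may assume $T\ge2d$, since otherwise the bound $2T$ suffices.

**Step 1: check the inputs.** Put $\xi_t=\widehat\theta_t-(1-Z_t)\theta_t$. We have

$$\mathbb E_t\widehat\theta_t=(1-p)\theta_t,\qquad\mathbb E_t\|\widehat\theta_t\|^2\le d/p,\qquad\|\widehat\theta_t\|\le d/p.$$

Phase $j\ge2$ is reached only if $\Lambda/p_{j-1}\le T$. So there are $O(\log T)$ phases, and each has $p\ge d/T$. It follows that the inputs are $v$-admissible and $\|\mathbb E_th_t\|^2\le v/d$. With probability at least $1-\delta/2$, Proposition 3 holds in every phase.

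**Step 2: separate the exploratory actions.** Let $\phi$ be any deviation in the class, and let $u\in\mathbb B$ be its fixed point. Extend $\phi$ to $\mathbb R^d$ by its formula if it is affine, and by $\phi\circ\Pi_{\mathbb B}$ otherwise. Let $\bar\phi$ be its average on $\mathcal S$. In phase $j$, put

$$F_j=F-\frac p{1-p}\bar\phi.$$

Proposition 3 covers $F_j$, which corresponds to a translate of $\phi$. Since the vectors in $\mathcal S$ sum to zero,

$$\langle F(a_t),\theta_t\rangle=\langle F_j(e_t),(1-Z_t)\theta_t\rangle+\sum_{s\in\mathcal S}\langle F(s),r_{t,s}\theta_t\rangle,$$

where

$$r_{t,s}=Z_t\mathbf 1\{U_t=s\}-\frac{(1-Z_t)p}{2d(1-p)}.$$

The arrays $(r_{t,s}\theta_t)_s$ are martingale differences of norm at most one, and they do not depend on $\phi$. By Lemma 6 and Cauchy–Schwarz, the sums over $\mathcal S$ total at most $CL\sqrt{dT}$. This holds for all $\phi$ together, with probability at least $1-\delta/2$.

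**Step 3: extract the curvature credit.** Suppose $O_t=1$, and write $w_t=(1+s)e_t$. Then

$$\|F_j(w_t)-F_j(e_t)\|\le2s,\qquad\kappa\langle F_j(w_t)-F_j(e_t),e_t\rangle\ge2s.$$

Since $h_t-\xi_t=(1-Z_t)\theta_t+\kappa O_te_t$, every round satisfies

$$\langle F_j(e_t),(1-Z_t)\theta_t\rangle\le\langle F_j(w_t),h_t-\xi_t\rangle-\kappa O_t\langle F_j(e_t),e_t\rangle.\tag{5}$$

For a unit vector $e$, the condition $\phi(e)\in\mathbb B$ gives $\langle F(e),e\rangle\ge\frac12\|F(e)\|^2$. Also $\|F(e)\|\ge(1-\rho)\|e-u\|$. Hence

$$\kappa\langle F_j(e),e\rangle\ge(1-\rho)\|e-u\|^2-2\kappa p.$$

**Step 4: pay for the next phase.** We have $\|F_j(c_j)\|\le2\|c_j-u\|+2p_j$. By Proposition 3, the sum of (5) over phase $j$ is at most

$$\frac{8QR}{p_j}\|c_j-u\|^2+5\kappa^2QR+2\kappa\Lambda-(1-\rho)\sum_{t\text{ in phase }j}O_t\|e_t-u\|^2 .$$

If the phase is completed, Jensen's inequality shows that the subtracted term is at least

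$$\frac{(1-\rho)\Lambda}{p_j}\|c_{j+1}-u\|^2\ge\frac{8QR}{p_{j+1}}\|c_{j+1}-u\|^2.$$

The anchor terms therefore telescope, and the first is at most $16QR$. The total regret is $O(\kappa^2QR\log T)=\widetilde O(R)$. Case (a) of Proposition 3 gives Theorem 2(c). Choosing the case with smaller $N$ gives Theorem 2(b).

**Step 5: treat full information.** For $T\le d$, use Theorem 1. Otherwise use Proposition 3(b) with $c=0$, $v=4\kappa^2$ and $\eta=d^\beta/\sqrt T$. Play $e_t$, and set $h_t=\theta_t+\kappa O_te_t$ and $\xi_t=0$. Inequality (5) holds with $F_j=F$ and $Z_t=0$, and its last term is nonpositive. The regret is $\widetilde O(d^\beta\sqrt T)$.

**Step 6: treat $\rho>\rho_T$.** By (1), it suffices to prove the bounds for $\rho=1$. They are trivial except for $\sqrt{dT}$ with full information and $d\sqrt T$ with scalar feedback. Appendix B proves the latter.

The former is the method of Gordon et al. (2008). Run online gradient descent over the affine self-maps of $\mathbb B$, a set of Frobenius diameter $O(\sqrt d)$, with losses $\phi\mapsto\langle\phi(a_t),\theta_t\rangle$. Take $a_t$ to be a fixed point of the current map. Then $\mathrm{Reg}_T(\phi)$ equals the regret of gradient descent, which is $O(\sqrt{dT})$. ∎

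## 5 Lower bounds

Assume $\rho<1$ for the construction.

### 5.1 A contraction with growing residuals

Let $b\in\mathbb R^n$ have every coordinate equal to $(1-\rho)/\sqrt n$. Given a matrix $M$ with $\|M\|_{\rm op}<1$, let $y^{(k)}$ be the unique vector supported on coordinates $i<k$ that satisfies $y_i=(My+b)_i$ there. The residual in the next equation is

$$\lambda_k=(My^{(k)}+b)_k.$$

**Lemma 7.** *There is an $n\times n$ matrix $M$ with constant diagonal such that $\|M\|_{\rm op}\le\rho$ and $\lambda_k\ge(1-\rho)k^\beta/\sqrt n$. In particular,*
$$\sum_{k=1}^n\lambda_k\ge\tfrac23(1-\rho)n^{1/2+\beta}.$$

*Proof.* For $\rho=0$, take $M=0$. Otherwise define

$$(I-M)_{jl}=\frac{\sin\pi\beta\,\cos\pi\beta}{\pi(\beta+l-j)}
=\frac{\cos\pi\beta}{2\pi}\int_0^{2\pi}e^{i\beta(\omega-\pi)}e^{i(l-j)\omega}\,d\omega .$$

Thus $M$ is a compression of multiplication by $1-\cos(\pi\beta)e^{i\beta(\omega-\pi)}$. The squared modulus of this function is at most $1-\cos^2\pi\beta=\rho^2$.

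To compute $\lambda_k$, consider the rational function

$$r(s)=b_1-\frac{\sin\pi\beta\,\cos\pi\beta}\pi\sum_{l<k}\frac{y_l^{(k)}}{\beta+l-s}.$$

It vanishes at $1,\ldots,k-1$ and tends to $b_1$ at infinity. These facts force $r(s)=b_1\prod_{l<k}(s-l)/(s-l-\beta)$. Consequently

$$\lambda_k=r(k)=b_1\prod_{l=1}^{k-1}\frac l{l-\beta}\ge b_1\prod_{l=1}^{k-1}\Bigl(1+\frac1l\Bigr)^\beta=b_1k^\beta.\qquad∎$$

### 5.2 Making every action equally bad

Divide the game into $n\le d$ blocks of $m=\lfloor T/n\rfloor$ rounds, with zero losses on any remaining rounds. We construct random orthonormal vectors $u_1,\ldots,u_n$.

Let $E_k$ be the orthogonal complement of $u_1,\ldots,u_{k-1}$. At the start of block $k$, draw a rotation-invariant vector $\zeta_k\in E_k$ with $\mathbb E\|\zeta_k\|^2=1$. Put $u_k=\zeta_k/\|\zeta_k\|$. We help the learner by revealing $u_k$ when the block ends.

With $m_0$ the diagonal entry of $M$, the comparator is

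$$\phi(a)=m_0a+\sum_{i\ne j}M_{ij}\langle u_j,a\rangle u_i+\sum_ib_iu_i .$$

Its linear part acts as $M$ on the span of the $u_i$, and as $m_0I$ on the complement. Also $\|\phi(0)\|=1-\rho$. Hence $\phi\in\mathcal A_\rho$.

Let $\phi_k$ be the same expression with all indices restricted to be at most $k$. Each omitted term is linear in its vector of largest index, which is conditionally centred. So $\phi_k$ is the conditional mean of $\phi$ given everything up to the end of block $k$. Moreover,

$$\phi_k(a)=\phi_{k-1}(a)+\ell_k(a)u_k+\langle u_k,a\rangle v_k,\tag{6}$$

where

$$\ell_k(a)=b_k+\sum_{j<k}M_{kj}\langle u_j,a\rangle,\qquad v_k=\sum_{i<k}M_{ik}u_i.$$

Here $\|\nabla\ell_k\|,\|v_k\|\le\rho$ and $v_k\perp E_k$. The fixed point of $\phi_{k-1}$ is $x^{(k)}=\sum_iy_i^{(k)}u_i$, and $\ell_k(x^{(k)})=\lambda_k$.

In this section, $\mathbb E_t$ conditions only on the learner's information before round $t$, including its randomness. For $t$ in block $k$, put

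$$\widehat\zeta_t=\mathbb E_t\zeta_k,\qquad\chi_t=\mathbb E_t\langle u_k,\zeta_k-\widehat\zeta_t\rangle .$$

Let $\bar M_t$ and $\bar x_t$ be the linear part and the fixed point of $\mathbb E_t\phi$. The adversary plays

$$\theta_t=-\mu_t-\sigma_t(\zeta_k-\widehat\zeta_t)-g_t,\qquad
\mu_t=\sigma_t\chi_t(I-\bar M_t^{\mathsf T})^{-1}\nabla\ell_k.\tag{7}$$

The vector $g_t$ is independent centred noise. The scalar $\sigma_t=\pm\sigma$ has the sign of $\chi_t\ell_k(\bar x_t)$. The conditional means depend only on past actions, feedback and revealed vectors, so the adversary is nonanticipating. Under full information they do not depend on the actions, and it is oblivious.

**Lemma 8 (Equalised regret).** *For every learner,*
$$\mathbb E_t\langle a_t-\phi(a_t),\theta_t\rangle=\sigma|\chi_t|\,|\ell_k(\bar x_t)|,\qquad|\ell_k(\bar x_t)|\ge(1-\rho)^2\lambda_k.$$

*Proof.* By (6) and $v_k\perp E_k$, the expected regret of an action $a$ is

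$$\langle\mathbb E_t\phi(a)-a,\mu_t\rangle+\sigma_t\chi_t\ell_k(a).$$

The choice of $\mu_t$ makes this affine function constant. Evaluating it at $\bar x_t$ proves the identity.

Now put $\ell=\ell_k(\bar x_t)$ and $\bar u=\mathbb E_tu_k$. The fixed-point equation is

$$\bar x_t-\phi_{k-1}(\bar x_t)=\ell\bar u+\langle\bar u,\bar x_t\rangle v_k.$$

Its inner product with $\bar u$ gives $(1-m_0)\langle\bar u,\bar x_t\rangle=\ell\|\bar u\|^2$. The right side of the fixed-point equation therefore has norm at most $|\ell|/(1-\rho)$. Since $\phi_{k-1}$ is a $\rho$-contraction, $\|\bar x_t-x^{(k)}\|\le|\ell|/(1-\rho)^2$. Thus

$$\lambda_k\le|\ell|+\frac{\rho|\ell|}{(1-\rho)^2}\le\frac{|\ell|}{(1-\rho)^2}.\qquad∎$$

*Proof of Theorem 1(b).* Take $n=T$, $\zeta_k=u_k$, $g_t=0$ and $\sigma=1-\rho$. Each block has one round, so $\widehat\zeta_t=0$, $\chi_t=1$ and $\bar x_t=x^{(t)}$. Then $\|\mu_t\|\le\rho$ and $\|\theta_t\|\le1$. The identity in Lemma 8 gives expected regret $(1-\rho)\sum_k\lambda_k$. Apply Lemma 7. ∎

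### 5.3 Proof of the lower bounds in Theorem 2

The classes increase with $\rho$, so by (1) we may assume $\rho\le\rho_T$. Use the following parameters.

| Feedback | $n$ | $\sigma^2$ |
|---|---|---|
| full | $\min\{\lceil d/2\rceil,T\}$ | $1/(4m)$ |
| scalar | $\min\{\lceil d/2\rceil,\lfloor T/d\rfloor\}$ | $d/(4m)$ |

In both cases $\sigma\le1$ and $D:=\dim E_k\ge d/2$. Let $\zeta_k$ be Gaussian with covariance $I/D$ on $E_k$, and let $g_t\sim N(0,I_d/d)$. For now the losses are unbounded, and the learner is extended arbitrarily to such feedback.

**Step 1: limit the information.** The posterior of $\zeta_k$ is Gaussian. Its precision matrix $J$ starts with trace $D^2$. A scalar observation adds at most $\sigma^2d$ to this trace, and a full observation adds at most $\sigma^2d^2$. Throughout the block, therefore,

$$\operatorname{tr}J\le D^2+d^2/4\le2D^2,\qquad 1\ge\operatorname{tr}J^{-1}\ge\frac{D^2}{\operatorname{tr}J}\ge\frac12.$$

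It follows that $|\chi_t|\le1$ and $\mathbb E\|\widehat\zeta_t\|^2\le1/2$. Hence

$$\mathbb E|\chi_t|\ge\mathbb E\|\zeta_k\|-\mathbb E\|\widehat\zeta_t\|\ge\sqrt{2/\pi}-\sqrt{1/2}>0.09.$$

**Step 2: sum the regret.** The numbers $\lambda_k$ are deterministic. Lemmas 7 and 8 give

$$\mathbb E\,\mathrm{Reg}_T(\phi)\ge0.06\,(1-\rho)^3\sigma m\,n^{1/2+\beta}.\tag{8}$$

Since $mn\ge T/2$, the factor $\sigma m\sqrt n$ is at least $\sqrt{T/8}$ with full information and at least $\sqrt{dT/8}$ with scalar feedback.

**Step 3: bound the losses.** In (7), $\|\mu_t\|\le\kappa$. The remaining part is conditionally a centred Gaussian whose covariance has trace at most two. Outside an event of probability $\epsilon$, all losses therefore have norm at most

$$A=C\bigl(\kappa+\sqrt{\log(T/\epsilon)}\bigr).$$

Divide the losses by $A$, which does not change the learner's information. From the first round on which a scaled loss leaves $\mathbb B$, play zero instead. By Cauchy–Schwarz, this replacement changes the expected regret by at most $CT\sqrt\epsilon$.

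Take $\epsilon=(C'T)^{-C'}$ for a sufficiently large absolute constant $C'$. The change is then at most the right side of (8) divided by $2A$. Both $A$ and $1/(1-\rho)$ are polylogarithmic in $T$, which proves the lower bounds in (a) and (b). The one in (c) follows from $\mathcal A_\rho\subset\mathcal L_\rho$. ∎

## 6 Discussion

Theorem 1(a) extends to convex 1-Lipschitz losses by taking $\theta_t$ to be a subgradient. Suppose every player in a convex game runs Algorithm 1. After $(6\Delta/\epsilon)^{\pi/\arccos\rho}$ rounds, no player gains more than $\epsilon$ on average from any $\rho$-Lipschitz deviation, whatever the dimension.

Such polynomial guarantees end exactly at $\rho=1$. Theorem 1(b), applied at $\rho_T$, gives regret $\Omega(T/\log^4(eT))$ against affine nonexpansive maps when $d\ge T$.

Several questions remain open. For nonlinear deviations, our bounds are shown to be tight only for $T\le d$ with full information and $T\le d^2$ with scalar feedback. The scalar-feedback lower bound uses an adaptive adversary. The algorithms take $\rho$ and $T$ as inputs, and we have not optimised the logarithms.

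**AI disclosure.** An AI system produced this paper. The proofs have not been refereed or machine-checked.

## A The unconstrained learner

We prove Proposition 3. Use Algorithm 1 on $K=\mathbb R^d$ with

$$\varepsilon=\frac1{\kappa\log(eT)},\qquad\alpha=\frac2\pi\arcsin(\rho+\varepsilon).$$

Since $1-\rho-\varepsilon\ge1/\kappa$, we have $\alpha-2\beta\le\varepsilon\sqrt\kappa\le1/\log(eT)$. Thus $N^\alpha\le eN^{2\beta}$. Also $\alpha\ge2\varepsilon/\pi$.

### A.1 Block sums

Group the rounds into consecutive blocks, with a predictable block index $k(t)$. Let $G_k$ and $\Xi_k$ be the block sums of $h_t$ and $\xi_t$, and feed $G_k$ to Algorithm 1. When analysing a prefix, close its last block at the end of the prefix. This does not affect any point already output.

The quantity $\mathcal E^*(\Xi)$ is the squared norm of the martingale $\sum_t\xi_te^{ik(t)\omega}$ in a weighted $L^2$ space. Its squared increment norms are at most $\|\xi_t\|^2/\alpha$, because

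$$\frac1{2\pi}\int_0^{2\pi}|1-e^{i\omega}|^{-\gamma}d\omega\le\frac1\pi\int_0^\pi(2\omega/\pi)^{-\gamma}d\omega\le\frac1\alpha.$$

Apply Lemma 6 at level $\delta/(4T)$, as we do in every use below. For all prefixes,

$$\mathcal E^*(\Xi)\le CL^2vT/\varepsilon.\tag{9}$$

Next, fix a deterministic partition of the rounds and place different cells in orthogonal copies of $\mathbb R^d$. The same lemma gives

$$\sum_{\text{cells }I}\Bigl\|\sum_{t\in I}(h_t-\mathbb E_th_t)\Bigr\|^2\le CL^2vT.\tag{10}$$

With singleton cells, this implies $\sum_t\|h_t\|^2\le CL^2vT$.

### A.2 Lipschitz maps

Use blocks of length $d$, and output $w_t=x_{k-1}$ in block $k$. There are at most $N$ blocks. The assumption $\|\mathbb E_th_t\|^2\le v/d$ and (10) give $\sum_k\|G_k\|^2\le CL^2vT$. Substituting this and (9) into Lemma 5(b) proves case (a).

### A.3 Affine maps

Here we add a correction within each block. Its gain pays for the movement term in Lemma 5.

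Put $W=C\kappa^3L^4$ with $C$ sufficiently large, $n_*=\lceil3Wd\rceil$ and $\tau=\sqrt{vT/d}$. A block ends as soon as its sum has norm at least $\tau$. An *epoch* ends after $n_*$ blocks. Epoch $i\ge0$ restarts Algorithm 1 at $c$ with step $\eta_i=2^i\eta$. This schedule follows the reward doubling of Streeter and McMahan (2012).

Let $P_t$ be the sum of the earlier inputs in the current block $k$, so that $\|P_t\|<\tau$. Output

$$w_t=x_{k-1}+y_t,\qquad y_t=-10\eta_i(I-M_t)^{-1}P_t.$$

The matrix $M_t$ starts each epoch at zero. It follows projected gradient descent in the Frobenius norm on $\{\|M\|_{\rm op}\le\rho\}$, with gradients $h_ty_t^{\mathsf T}$ and step $s=d/(5\kappa\eta_ivT)$. In particular, $\|y_t\|\le5\kappa\eta_i\tau$.

Let $M$ be the linear part of $\phi$. Then

$$F(w_t)=F(x_{k-1})+(I-M)y_t,\qquad(I-M)y_t=-10\eta_iP_t+(M_t-M)y_t.$$

Within one epoch, the correction contributes three terms. First, expanding the squared block sums gives

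$$-10\eta_i\sum_t\langle P_t,h_t\rangle=-5\eta_i\sum_k\|G_k\|^2+5\eta_i\sum_t\|h_t\|^2 .$$

Second, the gradient descent bound (Zinkevich, 2003) and $\|M\|_F^2\le d$ give

$$\sum_t\langle(M_t-M)y_t,h_t\rangle\le\frac d{2s}+\frac s2\sum_t\|y_t\|^2\|h_t\|^2\le\frac52\kappa\eta_i\Bigl(vT+\sum_t\|h_t\|^2\Bigr).$$

Third, Lemma 6 gives, for all $M$ together,

$$-\sum_t\langle(I-M)y_t,\xi_t\rangle\le2\sqrt d\,\Bigl\|\sum_t\xi_ty_t^{\mathsf T}\Bigr\|_F\le C\kappa L\eta_ivT.$$

There are at most $T$ epochs, so all concentration events hold together with probability at least $1-\delta$. Add the three bounds to Lemma 5(b), and use (9) and (10). Epoch $i$ contributes at most

$$\frac{2n_*^\alpha\|F(c)\|^2}{\eta_i\varepsilon^2}+\eta_i\Bigl(WvT-\sum_k\|G_k\|^2\Bigr).$$

In a completed epoch, $\sum_k\|G_k\|^2\ge n_*\tau^2\ge3WvT$. Its second term is then at most $-\eta_{i+1}WvT$, which covers the second term of the next epoch. The total over all epochs is at most

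$$\frac{4n_*^\alpha\|F(c)\|^2}{\eta\varepsilon^2}+\eta WvT.$$

Finally, $n_*^\alpha\le4eWd^{2\beta}$. This proves case (b). ∎

## B Linear swap regret with scalar feedback

**Proposition 9.** *For $T\ge d^2$, there is a scalar-feedback learner with $\sup_{\phi\in\mathcal A_1}\mathrm{Reg}_T(\phi)\le CL^2d\sqrt T$ with probability at least $1-\delta$.*

*Proof.* We combine a defensive-forecasting fixed point (Vovk et al., 2005) with a growing normalising matrix, as in Mayo (2026).

*Step 1: define the learner.* Write $\bar z=(z,1)$. Start with $H_0=\sqrt T\,I_{d+1}$ and $S_0=0\in\mathbb R^{d\times(d+1)}$. On round $t$, put

$$A_t=S_{t-1}H_{t-1}^{-1},\qquad p_t(z)=\frac{\sqrt T}4\bar z^{\mathsf T}H_{t-1}^{-1}\bar z,\qquad K_t=\{z:\|z\|+p_t(z)\le1\}.$$

The set $K_t$ is compact and convex, with zero in its interior. Apply Brouwer's theorem to $z\mapsto z-A_t\bar z$ followed by radial retraction onto $K_t$. This gives $z_t\in K_t$ and $\mu\ge0$ with $A_t\bar z_t=-\mu z_t$, where $\mu=0$ unless $z_t\in\partial K_t$.

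Set $p_t=p_t(z_t)$ and $\nu_t=2\cdot\mathbf 1\{z_t\in\partial K_t\}$. With probability $1-p_t$, play $z_t/(1-p_t)$ and set $\widehat\theta_t=0$. Otherwise play a uniform $a_t\in\mathcal S$ and set $\widehat\theta_t=(d/p_t)\langle a_t,\theta_t\rangle a_t$. Update

$$h_t=\widehat\theta_t+\nu_tz_t,\qquad S_t=S_{t-1}+h_t\bar z_t^{\mathsf T},\qquad H_t=H_{t-1}+\nu_t\bar z_t\bar z_t^{\mathsf T}.$$

Since $\sqrt T I\preceq H_t\preceq5TI$, we have $1/(20\sqrt T)\le p_t\le1/2$.

*Step 2: control the normalised sums.* Take $V_t=S_tH_t^{-1/2}$ and $\zeta_t=h_t\bar z_t^{\mathsf T}H_{t-1}^{-1/2}$. Monotonicity of $H_t$ gives $\|V_t\|_F\le\|V_{t-1}+\zeta_t\|_F$. Boundary points of $K_t$ have norm at least $1/2$, so

$$\langle V_{t-1},\mathbb E_t\zeta_t\rangle_F=-\mu\langle z_t,\theta_t+\nu_tz_t\rangle\le0.$$

Also $\|\zeta_t\|_F^2=4p_t\|h_t\|^2/\sqrt T$. This has conditional mean at most $Cd/\sqrt T$, and it never exceeds $Cd^2\le Cd\sqrt T$. Thus Lemma 6 applies. It also applies with the centred vector $\widehat\theta_t-\theta_t$ in place of $h_t$. Subtracting the two sums, the matrix $S=\sum_t(\theta_t+\nu_tz_t)\bar z_t^{\mathsf T}$ satisfies

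$$\|SH_T^{-1/2}\|_F^2\le CL^2d\sqrt T.$$

*Step 3: use curvature.* For $\phi\in\mathcal A_1$, write $F(z)=A\bar z$, where $\|A\|_F^2\le5d$. On rounds with $\nu_t>0$,

$$\langle F(z_t),z_t\rangle=\tfrac12\|F(z_t)\|^2+\tfrac12\bigl(\|z_t\|^2-\|\phi(z_t)\|^2\bigr)\ge\tfrac12\|F(z_t)\|^2-p_t.$$

Moreover, $\langle A,S\rangle_F\le\frac12\operatorname{tr}(AH_TA^{\mathsf T})+\frac12\|SH_T^{-1/2}\|_F^2$. Combining these bounds cancels the terms $\nu_t\|F(z_t)\|^2$ and leaves

$$\sum_t\langle F(z_t),\theta_t\rangle\le\frac{\sqrt T}2\|A\|_F^2+\frac12\|SH_T^{-1/2}\|_F^2+\sum_t\nu_tp_t.$$

Each number $\nu_t\bar z_t^{\mathsf T}H_{t-1}^{-1}\bar z_t$ is at most four. The matrix determinant lemma therefore gives

$$\sum_t\nu_tp_t\le C\sqrt T\log\frac{\det H_T}{\det H_0}\le CLd\sqrt T.$$

Finally, replacing $z_t$ by $a_t$ changes the regret by at most $\|A\|_F\,\|\sum_t\theta_t(a_t-z_t)^{\mathsf T}\|_F$. Since $\mathbb E_ta_t=z_t$, Lemma 6 bounds this by $CL\sqrt{dT}$. Take each of the three concentration events at level $\delta/3$. None of them depends on $\phi$, so the bound holds for the whole class. ∎
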